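# Limits of local expansions for concave rare chance constraints under Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rare chance constraint can be approximated without sampling by expanding the constraint function at one point. Tong, Subramanyam and Rao developed this method for Gaussian mixtures and stated that it is asymptotically exact for smooth concave constraint functions. We study all safe formulations that use local information of any order at $k$ points. We assume concave functions whose gradients are Lipschitz and bounded away from zero, and we measure loss by the square root of the ratio of true to estimated decay exponents. If the $M$ component covariances lie between $\Sigma_0$ and $\kappa\Sigma_0$, with $M\ge2$ and dimension $n\ge 2$, the minimax loss of one point is exactly $\Gamma=(\kappa+1)/(2\sqrt\kappa)$. The exactness statement is therefore false, and the second-order estimate can be unsafe by a factor arbitrarily close to $\Gamma$. Yet the first-order estimate is optimal among safe one-point formulations, and its worst-case loss is asymptotically unimprovable whenever $k=o(M)$ and $\log k=o(n)$. For all $n\ge3$, $\kappa>1$ and $k<M$, we determine the minimax excess loss up to absolute constants. It vanishes at $k=M$.

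## 1. Introduction

Systems designed for high reliability must guard against failures that simulation will hardly ever produce. Their design leads to problems of the form

$$
\underset{u\in\mathcal U}{\text{minimize}}\ J(u)\quad\text{subject to}\quad \mathbb P(F(u,\xi)\ge z)\le\alpha,\qquad \alpha\ll1. \tag{1.1}
$$

When $F$ is expensive, as in PDE-constrained models, the size of a reformulation is governed by the number of points $\xi$ at which it contains a copy of $F$.

Tong, Subramanyam and Rao [1] use one point, the large deviation theory (LDT) minimizer

$$
\xi^\star=\operatorname{argmin}\{I(\xi):F(u,\xi)\ge z\}.
$$

Here $I$ is the convex conjugate of the cumulant generating function $S$ of $\xi$. Their estimates $P_1$ and $P_2$ replace $F$ by its first- and second-order Taylor polynomials at $\xi^\star$. For concave $F$, the estimate $P_1$ is an upper bound on the probability.

We ask how much can be gained, for Gaussian mixtures, from a better point, more derivatives or more points.

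### 1.1. Overview of methodology and contributions

Let $\rho=\rho(n,M,k,\kappa)$ be the minimax loss of $k$-point formulations, defined in Section 1.2. It is also the asymptotic factor by which they overpay in a value-at-risk problem (Section 6.1). Put

$$
\Gamma=\frac{\kappa+1}{2\sqrt\kappa},\qquad\text{and, for } n\ge 3,\qquad
\Delta=\max\Big\{k^{-2/(n-2)},\ (\Gamma k^2)^{-1/(n-1)}\Big\}.
$$

**Theorem 1.1 (Minimax loss).** *Let $n\ge2$, $M\ge2$, $k\ge1$ and $\kappa>1$.*

1. *If $k\ge M$, then $\rho=1$. If $k=1$, then $\rho=\Gamma$, and $P_1$ attains this value.*
2. *For every integer $N$ with $k<N\le M$,*
$$
\Gamma-2(\Gamma-1)\Big(\frac kN+2\sqrt{\frac{\log N}{n-1}}\Big)\ \le\ \rho\ \le\ \Gamma .
$$
3. *There is an absolute constant $C$ such that, for $n\ge3$ and $k<M$,*
$$
\tfrac1{32}(\Gamma-1)\Delta\ \le\ \rho-1\ \le\ C(\Gamma-1)\Delta .
$$

Taking $N=\min\{M,kn\}$ gives $\rho=(1-o(1))\Gamma$ whenever $k=o(M)$ and $\log k=o(n)$. In this range, $k$ freely chosen points with all derivatives are asymptotically no better in the worst case than one gradient. Claim 3 shows that the rate in $k$ changes at $k=\Gamma^{(n-2)/2}$.

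We obtain three further results along the way.

1. An explicit first-order formulation has the best decay exponent among safe $k$-point formulations, for every mixture and every admissible function (Theorem 3.3).
2. The estimate $P_1$ has the correct exponent for all admissible functions if and only if one covariance dominates the others (Theorem 4.4). This corrects the exactness statement for mixtures in [1].
3. The estimate $P_2$ can certify risk $\alpha$ when the true risk is $\alpha^{c+o(1)}$, with $c$ arbitrarily close to $\Gamma^{-2}$ (Example 4.3).

The main device is a modification of $F$ that cannot be detected at the expansion points. It reduces the problem to approximating a convex set of gradients in $M$ norms at once.

Section 2 reviews related work and Section 3 gives the reduction. Sections 4 and 5 treat one point and several points. Section 6 gives applications, and Section 7 concludes.

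### 1.2. Notation and setup

Throughout, $\xi\sim\sum_{j=1}^Mw_j\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^n$, with $n\ge 2$, $w_j>0$ and $\Sigma_j\succ0$. We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and

$$
\|a\|_\Sigma=(a^\top\Sigma a)^{1/2},\qquad \|\cdot\|_j=\|\cdot\|_{\Sigma_j},\qquad \|\cdot\|_{j,*}=\|\cdot\|_{\Sigma_j^{-1}}.
$$

The mixture has *spread at most* $\kappa$ if $\Sigma_0\preceq\Sigma_j\preceq\kappa\Sigma_0$ for some $\Sigma_0\succ0$ and all $j$.

We fix $u$ and omit it. A function $F:\mathbb R^n\to\mathbb R$ is *admissible* if it is concave and $C^2$, its gradient is Lipschitz, and $\inf|\nabla F|>0$. Such functions satisfy the standing assumptions and conditions (C1) and (C2) of [1].

The *lower* and *upper scales* of a function $p:\mathbb R\to[0,1]$ are the limits inferior and superior of $z/\sqrt{2\log(1/p(z))}$ as $z\to\infty$. Thus $p$ has *scale* $s\in(0,\infty)$ when

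$$
p(z)=\exp\big(-(1+o(1))z^2/(2s^2)\big).
$$

Lemma 3.1 shows that $\mathbb P(F(\xi)\ge z)$ has a scale, denoted $\sigma(F)$.

A *$k$-point formulation* is any rule $\Psi$ that returns a number in $[0,1]$ from $z$, points $x_1,\dots,x_k$, and the germs of $F$ at those points. That is, it returns the same number for two functions that agree near every $x_l$. It may depend arbitrarily on the mixture. Its estimate is

$$
\widehat P(F,z)=\inf_{x_1,\dots,x_k}\Psi .
$$

The points are thus chosen optimally, at no cost. Auxiliary variables are minimized over inside $\Psi$, and side constraints are encoded by returning $1$ when they fail. Both single-level formulations of [1] are one-point formulations.

A formulation is *safe* if $\widehat P(F,z)\ge\mathbb P(F(\xi)\ge z)$ for all admissible $F$ and all $z$. It is *asymptotically safe* under the weaker condition that $\widehat P(F,\cdot)$ has lower scale at least $\sigma(F)$ for each admissible $F$. Its *loss* is

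$$
\sup_{F\text{ admissible}}\ \frac{\text{upper scale of }\widehat P(F,\cdot)}{\sigma(F)} .
$$

For each mixture, take the infimum of the loss over asymptotically safe $k$-point formulations. Then $\rho(n,M,k,\kappa)$ is the supremum of this infimum over $M$-component mixtures on $\mathbb R^n$ of spread at most $\kappa$. All our upper bounds are achieved by safe formulations.

## 2. Literature review

### 2.1. Large deviation methods

Dominating points go back to Ney [2], and the analysis in [1] builds on [3]. The method has since been applied to voltage collapse [4], including its mixture formulas, and to traffic control [5].

Logarithmic asymptotics of Gaussian measures of convex sets are classical. It is also known that mixtures can be treated component by component; see [6] and its erratum. We claim no novelty for Lemma 3.1 or for the sufficiency of $M$ points. The need for several dominating points is familiar for nonconvex events [7], whereas our events are all convex.

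Scaling laws for rare chance constraints and their conditional value-at-risk or scenario approximations appear in [8, 9]. Piecewise linear approximations for mixtures are studied in [10]. These works do not address the number of expansion points, and we know of no earlier minimax bound for it.

### 2.2. Convex approximation

Lower bounds from locally indistinguishable functions are standard in optimization [11]. Infimal convolution is used to build smooth hard instances in [12]. The constant $\Gamma^2$ is that of Kantorovich's inequality, and the Taylor estimates and their safety come from [1].

Our upper bound uses the idea of Dudley [13] and Bronshtein and Ivanov [14] of adding unit normals to boundary points. That thin bodies need fewer facets is known from area-sensitive bounds [15]. We need a multiplicative version with control of the dimension, which we prove directly. For small $\kappa$ we use the following result.

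**Theorem 2.1 (Naszódi, Nazarov and Ryabogin [16]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $T\subset\mathbb R^d$ be a convex body with centroid $c$, and let $0<\delta<1/2$. Then some polytope with at most $C_0^d\delta^{-(d-1)/2}$ vertices contains $(1-\delta)T+\delta c$ and is contained in $T$.*

## 3. Optimal formulations with $k$ expansion points

For admissible $F$, let $A$ be the closure of $\nabla F(\mathbb R^n)$. This set does not contain $0$. It is convex because, up to sign, it is the closure of the domain of the conjugate of $-F$ [17, Theorems 23.4 and 23.5].

We repeatedly use the optimality condition for projections:

**(S)** Let $K\not\ni0$ be closed and convex, and let $d=\min_{K}\|\cdot\|_j$ be attained at $a$. Then $y=\Sigma_ja/d$ satisfies $\|y\|_{j,*}=1$ and $\langle b,y\rangle\ge d$ for all $b\in K$.

### 3.1. The true decay rate

**Lemma 3.1 (Scale of the probability).** *Let $F$ be admissible.*

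1. *Let $G\ge F$ be continuously differentiable, with $\langle\nabla G,y\rangle\ge s>0$ everywhere and $\|y\|_{j,*}=1$. Then $\mathbb P(G(\xi)\ge z)\ge c_1\exp(-(z/s+c_2)^2/2)$ for $z\ge c_3$. The constants $c_1>0,c_2,c_3$ depend only on $F$, $s$ and the mixture.*
2. *The function $\mathbb P(F(\xi)\ge z)$ has scale $\sigma(F)=\max_j\min_{a\in A}\|a\|_j$.*

*Proof.* Let $E=\{x:\|x-\mu_j\|_{j,*}\le1\}$ and $m=\min_EF$. For $z\ge m$, we have $G\ge z$ on $E+\frac{z-m}{s}y$. On that set, the $j$th density is at least a constant times $\exp(-\frac12(\frac{z-m}s+1)^2)$. There are finitely many $j$, so claim 1 follows.

Applying (S) to $A$ and claim 1 to $G=F$ gives the lower bound in claim 2. For the upper bound, majorize $F$ under the $j$th component by a tangent plane whose gradient nearly minimizes $\|\cdot\|_j$ on $A$. ∎

### 3.2. Locally indistinguishable constraint functions

The next lemma removes the small slopes of $F$ in one direction. It leaves $F$ unchanged wherever the slope is large.

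**Lemma 3.2 (Slope truncation).** *Let $F$ be admissible, $y\in\mathbb R^n$ and $0<s'<s$. Suppose that the open set $O=\{x:\langle\nabla F(x),y\rangle>s\}$ is nonempty. Then there is an admissible $G\ge F$ with $G=F$ on $O$ and $\langle\nabla G,y\rangle>s'$ everywhere.*

*Proof.* Set $\varphi(v)=e^{-1/(s-v)}/(v-s')$ for $s'<v<s$, and $\varphi(v)=0$ for $v\ge s$. This function is smooth and nonincreasing, and it maps $(s',s]$ bijectively onto $[0,\infty)$. Let $\psi'$ be the inverse of that bijection, with $\psi(0)=0$. Define

$$
G(x)=\max_{t\ge0}\{F(x-ty)+\psi(t)\}.
$$

The objective is strictly concave in $t$. A tangent plane at a point of $O$ gives $F(x-ty)\le c(x)-st$, while $\psi(t)/t\to s'$. Hence there is a unique maximizer $t(x)$. Clearly $G\ge F$, and $G$ is concave because the objective is jointly concave.

Write $D(x)=\langle\nabla F(x),y\rangle$. The maximizer, whether zero or positive, is characterized by

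$$
D(x-ty)>s',\qquad t-\varphi(D(x-ty))=0.
$$

In particular, $t(x)=0$ and $G(x)=F(x)$ on $O$. The $t$-derivative of the left side of the equation is $1+\varphi'(D)\,y^\top\nabla^2F\,y\ge1$. By the implicit function theorem, $t(\cdot)$ is $C^1$.

The function $F(\cdot-t(x)y)+\psi(t(x))$ lies below $G$ and touches it at $x$. Every supergradient of $G$ at $x$ is therefore its gradient, so

$$
\nabla G(x)=\nabla F(x-t(x)y).
$$

Thus $G$ is $C^2$, $\inf|\nabla G|>0$, and $\langle\nabla G,y\rangle>s'$. The touching also gives $0\succeq\nabla^2G(x)\succeq\nabla^2F(x-t(x)y)$, so $\nabla G$ is Lipschitz. ∎

### 3.3. An explicit optimal formulation

Given points $x_1,\dots,x_k$, let each component choose a probability vector $\theta_j\in\mathbb R^k_+$ and form the affine function

$$
\ell_j(\xi)=\sum_{l=1}^k\theta_{jl}\big[F(x_l)+\langle\nabla F(x_l),\xi-x_l\rangle\big].
$$

Define

$$
Q_k(F,z)=\inf_{x,\theta}\ \sum_{j=1}^Mw_j\,\Phi\Big(-\frac{z-\ell_j(\mu_j)}{\|\nabla\ell_j\|_j}\Big). \tag{3.1}
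$$

To use this in (1.1), make $x$ and $\theta$ decision variables and bound the sum by $\alpha$. The result is a single-level problem with $k$ copies of $F$. Its performance is described by

$$
\sigma_k(F)=\inf_{B\subset A,\ 1\le|B|\le k}\ \max_j\ \min_{b\in\operatorname{conv}B}\|b\|_j .
$$

Note that $\sigma_1\ge\sigma_2\ge\cdots$ and that $\sigma_k=\sigma$ for $k\ge M$.

**Theorem 3.3 (Optimality of first-order information).** *Let $F$ be admissible.*

1. *For every safe $k$-point formulation, $\widehat P(F,\cdot)$ has lower scale at least $\sigma_k(F)$.*
2. *If $\nabla F$ is bounded, the same holds for every asymptotically safe $k$-point formulation.*
3. *Formulation (3.1) is safe, and $Q_k(F,\cdot)$ has scale $\sigma_k(F)$.*

*Proof.* Fix $0<s'<s<\sigma_k(F)$. For any points $x_1,\dots,x_k$, apply (S) to the convex hull of their gradients. This gives $j$ and $y$ such that

$$
\|y\|_{j,*}=1,\qquad\langle\nabla F(x_l),y\rangle\ge\sigma_k(F)\quad\text{for all } l. \tag{3.2}
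$$

*Proof of claim 1.* The function $G$ of Lemma 3.2 agrees with $F$ near each $x_l$. Hence $\Psi$ takes the same value for both, and by safety that value is at least $\mathbb P(G(\xi)\ge z)$. Lemma 3.1 bounds this probability from below by a function of scale $s'$ that does not depend on the points. Let $s'\uparrow\sigma_k(F)$.

*Proof of claim 2.* If the claim fails, we can choose $s'$ above the lower scale of $\widehat P(F,\cdot)$. Then there are $0<s''<s'$, levels $z_t\to\infty$ and points $x_{t,l}$ at which $\Psi\le\exp(-z_t^2/(2s''^2))$.

Choose $j_t,y_t$ as in (3.2). Along a subsequence, $j_t=j$ and $y_t\to y$. Since $\nabla F$ is bounded, $\langle\nabla F(x_{t,l}),y\rangle>s$ for all large $t$ and all $l$. A single function $G$ from Lemma 3.2 therefore agrees with $F$ near all these points, and $\widehat P(G,\cdot)$ has lower scale at most $s''$.

On the other hand, $\|\nabla G\|_j\ge\langle\nabla G,y\rangle>s'$, so $\sigma(G)\ge s'$. This contradicts asymptotic safety.

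*Proof of claim 3.* Concavity gives $\ell_j\ge F$, which proves safety. For fixed $x$ and $\theta$, the sum in (3.1) has scale $\max_j\|\nabla\ell_j\|_j$. Gradients are dense in $A$, so this can be made arbitrarily close to $\sigma_k(F)$. Claim 1 gives the reverse inequality. ∎

## 4. Formulations with one expansion point

### 4.1. First-order probability estimate

**Lemma 4.1 (Change of norm).** *Let $K\not\ni0$ be closed and convex, and suppose that $c\Sigma'\preceq\Sigma\preceq c\kappa\Sigma'$ with $c>0$ and $\Sigma'\succ0$. If $b$ minimizes $\|\cdot\|_{\Sigma'}$ on $K$, then $\|b\|_\Sigma\le\frac{\kappa+1}{2\sqrt\kappa}\min_K\|\cdot\|_\Sigma$.*

*Proof.* After rescaling $\Sigma'$ and changing variables, $\Sigma'$ is the identity and the spectrum of $\Sigma$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $\Sigma+\Sigma^{-1}\preceq2\Gamma\,\mathrm I_n$, which gives Kantorovich's inequality $\|b\|_\Sigma\|b\|_{\Sigma^{-1}}\le\Gamma|b|^2$. For $a\in K$ we also have $|b|^2\le\langle a,b\rangle\le\|a\|_\Sigma\|b\|_{\Sigma^{-1}}$. Combine the two inequalities. ∎

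The LDT minimizer turns out to interchange the maximum and the minimum in the formula for $\sigma(F)$.

**Theorem 4.2 (Scale of the LDT estimate).** *For admissible $F$, both $P_1$ and $\exp(-I(\xi^\star))$ have scale*

$$
\sigma_1(F)=\min_{a\in A}\max_j\|a\|_j .
$$

*If the spread is at most $\kappa$, then $\sigma_1(F)\le\Gamma\sigma(F)$.*

*Proof.* For $z>F(\mathbb E\xi)$, the optimality conditions give $F(\xi^\star)=z$ and $\eta:=\nabla I(\xi^\star)=\lambda\nabla F(\xi^\star)$ with $\lambda>0$. The choice $x_1=\xi^\star$ in (3.1) and Chernoff's bound give

$$
Q_1(F,z)\le P_1=\mathbb P(\langle\eta,\xi-\xi^\star\rangle\ge0)\le e^{S(\eta)-\langle\eta,\xi^\star\rangle}=e^{-I(\xi^\star)} .
$$

The left side has scale $\sigma_1(F)$ by Theorem 3.3.

For the right side, fix $x$ and put $a=\nabla F(x)$ and $s=\max_j\|a\|_j$. Concavity gives $\langle a,\xi^\star\rangle\ge z-F(x)+\langle a,x\rangle$. Also, $S(ta)\le t\max_j\langle a,\mu_j\rangle+t^2s^2/2$ for $t\ge0$. Hence, for a constant $c$ and all $z\ge c$,

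$$
I(\xi^\star)\ge\sup_{t\ge0}\{t\langle a,\xi^\star\rangle-S(ta)\}\ge\frac{(z-c)^2}{2s^2}.
$$

Taking the infimum of $s$ over $x$ proves the first statement. The second follows from Lemma 4.1 with $K=A$ and $\Sigma'=\Sigma_0$, because the same $b$ serves every $j$. ∎

By Theorem 3.3, no safe one-point formulation has a smaller scale than $P_1$ on any admissible function.

### 4.2. Failure of asymptotic exactness

Let $\gamma=(\kappa-1)/(\kappa+1)$, so that $\Gamma=(1-\gamma^2)^{-1/2}$.

**Example 4.3 (Two correlation regimes).** Take the equal-weight centered mixture with

$$
\Sigma_\pm=\begin{pmatrix}1&\pm\gamma\\ \pm\gamma&1\end{pmatrix},\qquad F_\delta(\xi)=\xi_1-\delta^2\log\cosh(\xi_2/\delta),\qquad0<\delta\le\gamma .
$$

The spread is at most $\kappa$, and $F_\delta$ is admissible with $A=\{1\}\times[-\delta,\delta]$. By symmetry and uniqueness, $\xi^\star=(z,0)$ for $z>0$.

The quadratic Taylor polynomial at $\xi^\star$ is $\xi_1-\xi_2^2/2$, for every $z$ and $\delta$. It is itself admissible, with gradient set $\{1\}\times\mathbb R$. Lemma 3.1 and Theorem 4.2 give the following scales.

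| Quantity | Scale |
|---|---|
| $P_1$ and $e^{-I(\xi^\star)}$ | $1$ |
| $\mathbb P(F_\delta(\xi)\ge z)$ | $(1-2\gamma\delta+\delta^2)^{1/2}$ |
| $P_2$ | $1/\Gamma$ |

At $\delta=\gamma$, the first-order estimate loses the full factor $\Gamma$. As $\delta\downarrow0$, the second-order estimate is unsafe by a factor tending to $\Gamma$.

The closed-form version of $P_2$ in [1, Theorem 5.3] is unsafe as well. Indeed,

$$
\xi_1-\xi_2^2/2\le\xi_1\mp\gamma\xi_2+\gamma^2/2,\qquad \|(1,\mp\gamma)\|_{\Sigma_\pm}=1/\Gamma .
$$

So the parabola $\xi_1-\xi_2^2/2=z$ is at Mahalanobis distance at least $\Gamma(z-\gamma^2/2)$ from the origin under both components. The curvature factors in the closed form are at most one by concavity. Both versions of $P_2$ are therefore at most $\Phi(-\Gamma(z-\gamma^2/2))$.

For $\kappa=9$ and $z=3.2$, this bound is $\Phi(-4.8)<10^{-6}$. The true probability tends to $\Phi(-3.2)\approx6.9\cdot10^{-4}$ as $\delta\downarrow0$.

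Theorems 3.3 and 5.1 of [1] together assert that $-\log\mathbb P(F\ge z)\sim I(\xi^\star)$ for mixtures, which the table contradicts. The proof of Theorem 5.1 there uses the inequality $I\ge\min_jI_j$, where $I_j$ is the rate function of component $j$. Conjugation only bounds $I$ below by the convex envelope of $\min_jI_j$. In the example, $I(z,0)=z^2/2$, whereas $I_\pm(z,0)=\Gamma^2z^2/2$. This gap does not affect the safety of $P_1$ or the case of a single Gaussian.

**Theorem 4.4 (Mixtures for which one point is exact).** *The equality $\sigma_1(F)=\sigma(F)$ holds for all admissible $F$ if and only if some $\Sigma_j$ satisfies $\Sigma_j\succeq\Sigma_i$ for all $i$.*

*Proof.* Deleting repeated and dominated covariances changes neither $\sigma$ nor $\sigma_1$. If one covariance remains, the two are equal.

Otherwise, all differences $\Sigma_i-\Sigma_j$ with $i\ne j$ are indefinite, so their kernels have codimension at least two. The complement $\Omega$ of the union of these kernels is connected and dense. Put $q(a)=\max_j\|a\|_j$. The relatively closed sets $\{a\in\Omega:\|a\|_j=q(a)\}$ cover $\Omega$. None equals $\Omega$, since no covariance dominates. Hence two of them meet, and there is $a$ with

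$$
\|a\|_i=\|a\|_j=q(a)=1,\qquad\Sigma_ia\ne\Sigma_ja .
$$

Choose $x$ on the segment $[\Sigma_ia,\Sigma_ja]$, different from every $\Sigma_la$. Then $\langle a,x\rangle=1$, and $\langle b,x\rangle\le q(b)$ for all $b$. By Cauchy–Schwarz, $\|x\|_{l,*}\ge1/\|a\|_l\ge1$, with equality throughout only if $x=\Sigma_la$. So $\|x\|_{l,*}>1$ for all $l$.

Let $\Pi$ be the orthogonal projection onto $x^\perp$. The function $F(\xi)=\langle x,\xi\rangle/|x|^2-|\Pi\xi|^2/2$ is admissible, with $A=\{b:\langle b,x\rangle=1\}$. Thus $\sigma(F)=\max_l\|x\|_{l,*}^{-1}<1\le\sigma_1(F)$. ∎

## 5. Formulations with several expansion points

### 5.1. Lower bounds

Both of our constructions use a soft minimum of linear functions.

**Lemma 5.1 (Soft-minimum instances).** *Let $k<N\le M$, and let $\Sigma_1,\dots,\Sigma_N$ have spread at most $\kappa$. Suppose that vectors $a_j$, all with positive first coordinate, and vectors $y_j$ satisfy*

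$$
\|a_j\|_j=\|y_j\|_{j,*}=1,\qquad\langle a_j,y_j\rangle\ge s_0,\qquad\langle a_i,y_j\rangle\ge s_1\ge s_0\quad(i\ne j).
$$

*Then $\rho\ge s_1-(s_1-s_0)/\lceil N/k\rceil$.*

*Proof.* Use centered components, repeating one of them if $N<M$. Let

$$
F(\xi)=-\log\sum_{i=1}^Ne^{-\langle a_i,\xi\rangle}.
$$

This function is smooth and concave, its Hessian is bounded, and $A\subset\operatorname{conv}\{a_i\}$. It is therefore admissible, with bounded gradient. Since $F(\xi)\le\langle a_j,\xi\rangle$ for every $j$, we have $\mathbb P(F\ge z)\le\Phi(-z)$, and so $\sigma(F)\le1$.

Put $m=\lceil N/k\rceil$. Write any $b_1,\dots,b_k\in A$ as convex combinations of the $a_i$. Each combination has at most $m-1$ weights exceeding $1/m$, and $k(m-1)<N$. Hence some index $j$ has weight at most $1/m$ in all of them. Every $b\in\operatorname{conv}\{b_l\}$ then satisfies

$$
\|b\|_j\ge\langle b,y_j\rangle\ge s_1-(s_1-s_0)/m .
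$$

This bounds $\sigma_k(F)$ from below. Apply claim 2 of Theorem 3.3. ∎

**Proposition 5.2 (Nearly orthogonal correlations).** *If $k=1<M$, then $\rho\ge\Gamma$. If $k<N\le M$ and $\beta=2\sqrt{\log N/(n-1)}$, then $\rho\ge\Gamma-2(\Gamma-1)(\beta+k/N)$.*

*Proof.* For unit vectors $v_j\in\mathbb R^{n-1}$, put

$$
\Sigma_j=\begin{pmatrix}1&\gamma v_j^\top\\ \gamma v_j&\mathrm I_{n-1}\end{pmatrix},\qquad a_j=\Gamma(1,-\gamma v_j),\qquad y_j=(1,\gamma v_j).
$$

The eigenvalues of $\Sigma_j$ lie in $[1-\gamma,1+\gamma]$, so the spread is at most $\kappa$. Direct computation gives $\|a_j\|_j=\|y_j\|_{j,*}=1$ and

$$
\langle a_i,y_j\rangle=\Gamma(1-\gamma^2\langle v_i,v_j\rangle).
$$

For $k=1$, take $N=2$ and $v_2=-v_1$. Lemma 5.1 with $s_0=\Gamma(1-\gamma^2)$ and $s_1=\Gamma(1+\gamma^2)$ gives $\rho\ge\Gamma$.

For the second statement we may assume $\beta<1$, since $\rho\ge1$. Draw the $v_j$ independently and uniformly from $\{\pm(n-1)^{-1/2}\}^{n-1}$. By Hoeffding's inequality, a given pair has inner product above $\beta$ with probability at most $e^{-(n-1)\beta^2/2}=N^{-2}$. So for some choice, all pairs have inner product at most $\beta$.

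Lemma 5.1 with $s_0=\Gamma(1-\gamma^2)$ and $s_1=\Gamma(1-\gamma^2\beta)$ now gives $\rho\ge\Gamma-\Gamma\gamma^2(\beta+k/N)$. Finally, $\Gamma\gamma^2=\Gamma-\Gamma^{-1}\le2(\Gamma-1)$. ∎

For large $k$, we index the components by separated points in a ball of hyperbolic space.

**Proposition 5.3 (Hyperbolic packing).** *If $n\ge3$ and $k<M$, then $\rho\ge1+(\Gamma-1)\Delta/32$.*

*Proof.* Let $r=\frac14\log\kappa$, so that $\sinh^2r=(\Gamma-1)/2$ and $\cosh^2r\le\Gamma$. For $t\in[0,r]$ and a unit vector $v\in\mathbb R^{n-1}$, put

$$
a=(\cosh t,-v\sinh t),\qquad y=(\cosh t,v\sinh t).
$$

Let $\Sigma$ be the symmetric matrix with eigenvalues $e^{\pm2t}$ on $(1,\pm v)$ and eigenvalue $1$ on their orthogonal complement. Its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Since $\Sigma a=y$ and $\langle a,y\rangle=1$, we have $\|a\|_\Sigma=\|y\|_{\Sigma^{-1}}=1$. For two parameter pairs,

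$$
\langle a,y'\rangle=\cosh(t-t')+\tfrac12\sinh t\,\sinh t'\,|v-v'|^2. \tag{5.1}
$$

Fix $0<d<\sqrt\Delta$. A maximal $d$-separated subset of the unit ball of $\mathbb R^{n-2}$ has at least $d^{-(n-2)}$ points, by volume. Lifting it to a hemisphere gives as many $d$-separated unit vectors $v$.

Next take radii $t\in[r-\frac12\tanh r,\,r]$ spaced $\frac d2\sinh r$ apart. We can take at least $\max\{1,(d\cosh r)^{-1}\}$ of them. Each satisfies $\sinh t\ge\frac12\sinh r$, by the mean value theorem.

The number of pairs $(t,v)$ is therefore at least

$$
\max\{d^{-(n-2)},\ d^{-(n-1)}\Gamma^{-1/2}\}>k .
$$

Distinct pairs differ in $t$ or in $v$. In both cases, (5.1) gives

$$
\langle a,y'\rangle\ge1+\tfrac18d^2\sinh^2r=1+\tfrac1{16}(\Gamma-1)d^2 .
$$

Keep $N=k+1$ pairs and apply Lemma 5.1 with $s_0=1$ and $\lceil N/k\rceil=2$. Then let $d\uparrow\sqrt\Delta$. ∎

### 5.2. Upper bounds

The next lemma bounds the length of a greedy selection of gradients. A projective map places the relevant points in a thin slab, which produces the exponent $n-2$.

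**Lemma 5.4 (Separated supporting hyperplanes).** *Let $n\ge3$ and $\varepsilon>0$. Let $b_i,x_i\in\mathbb R^n$, $1\le i\le N$, have norms at most $R$, and suppose that*

$$
|b_i||x_i|\ge1+\varepsilon,\qquad\langle b_i,x_i\rangle=1,\qquad
\langle b_l,x_i\rangle\ge\begin{cases}1+\varepsilon,&l<i,\\1,&l>i.\end{cases}
$$

*Then $N\le C_1^n(R^2/\varepsilon)^{(n-2)/2}(1+\varepsilon^{-1/2})$ for an absolute constant $C_1$.*

*Proof.* We split the indices into classes and bound each class by a volume argument.

*Classes.* Fix a $1$-net of the unit sphere with at most $3^n$ elements. Classify the indices by a net vector $e$ with $\langle e,x_i\rangle\ge|x_i|/2$, and by integers $g,h\ge0$ with

$$
|x_i|\in(X/2,X],\quad|b_i|\in(Y/2,Y],\qquad X=2^{-g}R,\quad Y=2^{-h}R .
$$

Consider a nonempty class and put $L=\sqrt{XY}$, so that $L^2\ge1+\varepsilon$. Multiply the $x_i$ by $L/X$ and the $b_i$ by $L/Y$. The products $\langle b_l,x_i\rangle$ are unchanged, and all norms now lie in $(L/2,L]$.

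*Projective map.* Let $\Pi$ be the orthogonal projection onto $e^\perp$, and let $\tau_i=1/\langle e,x_i\rangle\in[1/L,4/L]$. In $e^\perp\times\mathbb R$, define

$$
p_i=(\tau_i\Pi x_i,\ \tau_i),\qquad m_i=(-\Pi b_i,\ 1).
$$

Then $|\tau_i\Pi x_i|\le2$ and $|p_i|\le5$. Expanding $\langle b_l,x_i\rangle$ along $e$ and $e^\perp$ gives

$$
\langle m_l,p_l\rangle=\langle b_l,e\rangle,\qquad\langle m_l,p_l-p_i\rangle=\tau_i(\langle b_l,x_i\rangle-1)\ge0. \tag{5.2}
$$

The first identity gives $|b_l|\le|\Pi b_l|+|\langle b_l,e\rangle|\le6|m_l|$. Hence $L/12\le|m_l|\le2L$.

*Separation.* Put $\nu_i=m_i/|m_i|$, $q_i=p_i+\nu_i$ and $D=\operatorname{conv}\{p_i\}$. By (5.2), $\nu_i$ is an outer normal to $D$ at $p_i$, so $\operatorname{dist}(q_i,D)=1$. For $l<i$, (5.2) also gives

$$
|q_l-q_i|^2\ge4\langle\nu_l-\nu_i,p_l-p_i\rangle\ge\frac{4\tau_i\varepsilon}{|m_l|}\ge\frac{2\varepsilon}{L^2}.
$$

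The open balls of radius $\eta=\sqrt\varepsilon/(2L)\le1/2$ about the $q_i$ are therefore disjoint.

*Volume.* The last coordinates of all $p_i$ and $q_i$ lie in $[0,16/L]$. Translate one $p_i$ to the origin. The balls then lie in the slab $H$ where the last coordinate has absolute value at most $16/L+\eta$.

Let $\mathbb B$ be the closed unit ball, $W=D+(1-\eta)\mathbb B$ and $\lambda=(1+\eta)/(1-\eta)$. Since $0\in D$, we have $\lambda W\supset D+(1+\eta)\mathbb B$. The balls thus lie in $(\lambda W\setminus W)\cap H$. Since $\lambda W\cap H\subset\lambda(W\cap H)$, their total volume is at most

$$
(\lambda^n-1)\operatorname{vol}(W\cap H)\le4n3^{n-1}\eta\cdot2(16/L+\eta)\,5^{n-1}\omega_{n-1}.
$$

Here $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. We used $\lambda\le3$, $\lambda-1\le4\eta$, and the fact that $W$ projects into the ball of radius $5$ in $e^\perp$.

Each ball has volume $\eta^n\omega_n$, and $2\omega_{n-1}\le n\omega_n$. So the class has at most

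$$
4n^215^{n-1}(2L/\sqrt\varepsilon)^{n-2}(1+32/\sqrt\varepsilon)
$$

elements. As $n\ge3$, we have $L^{n-2}\le R^{n-2}2^{-(g+h)/2}$. Summing over $g$, $h$ and $e$ proves the lemma. ∎

**Proposition 5.5 (Selection of gradients).** *Let $n\ge3$, let the spread be at most $\kappa$, let $F$ be admissible, and let $0<\delta<1/2$. There is an absolute constant $C_2\ge1$ such that $\sigma_k(F)\le(1+6\delta(\Gamma-1))\sigma(F)$ whenever*

$$
k\ge C_2^n\max\{\delta^{-(n-2)/2},\ \delta^{-(n-1)/2}\Gamma^{-1/2}\}. \tag{5.3}
$$

*Proof.* Rescale $F$ so that $\sigma(F)=1$. Let $a_j$ minimize $\|\cdot\|_j$ on $A$, so that $\|a_j\|_j\le1$. Put $T=\operatorname{conv}\{a_1,\dots,a_M\}\subset A$.

*The case $\Gamma\le2$.* We have $\kappa^{-1}\Sigma_i\preceq\Sigma_j\preceq\kappa\Sigma_i$. Lemma 4.1, with $\kappa^2$ in place of $\kappa$, gives

$$
\|a_i\|_j\le\frac{\kappa^2+1}{2\kappa}=2\Gamma^2-1 .
$$

By convexity, the centroid $c$ of $T$ obeys the same bound.

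If $T$ is a point, there is nothing to prove. Otherwise, apply Theorem 2.1 in the affine hull of $T$. It gives at most $C_0^n\delta^{-(n-1)/2}$ points of $T$ whose convex hull contains every $(1-\delta)a_j+\delta c$. Moreover,

$$
\|(1-\delta)a_j+\delta c\|_j\le1+2\delta(\Gamma^2-1)\le1+6\delta(\Gamma-1).
$$

Since $\Gamma\le 2$, the number of points is at most the right side of (5.3) for a suitable $C_2$.

*The case $\Gamma>2$.* Put $R=\kappa^{1/4}$, so that $\Gamma\le R^2\le4(\Gamma-1)$. Change variables so that every $\Sigma_j$ has spectrum in $[R^{-2},R^2]$. Then $T$, and every $y$ with $\|y\|_{j,*}=1$, lie in the Euclidean ball of radius $R$.

Set $\varepsilon=\delta R^2\le4\delta(\Gamma-1)$. We construct $B\subset T$ with

$$
\min_{b\in\operatorname{conv}B}\|b\|_j\le1+\varepsilon\quad\text{for every }j. \tag{5.4}
$$

Let $b_0\neq0$ be the point of $T$ nearest the origin, and start with $B=\{b_0\}$. If $R|b_0|\le1+\varepsilon$, then (5.4) already holds. Otherwise, put

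$$
x_0=(1+\varepsilon)b_0/|b_0|^2,\qquad f(x)=\min_{b\in T}\langle b,x\rangle .
$$

Then $|x_0|<R$ and $f(x_0)=1+\varepsilon$.

Suppose that $B=\{b_0,\dots,b_{i-1}\}$ violates (5.4) for some $j$. By (S), there is $y$ with $\|y\|_{j,*}=1$ and $\langle b,y\rangle>1+\varepsilon$ for all $b\in B$. Since $f(y)\le\langle a_j,y\rangle\le1$, some $x_i\in[y,x_0]$ has $f(x_i)=1$. This point satisfies $|x_i|\le R$ and $\langle b_l,x_i\rangle\ge1+\varepsilon$ for $l<i$, because both endpoints do. Choose $b_i\in T$ with $\langle b_i,x_i\rangle=1$ and add it to $B$.

We have $|b_i||x_i|\ge|b_0||x_i|\ge1+\varepsilon$, and $\langle b_l,x_i\rangle\ge f(x_i)=1$ for every $l$. The pairs $(b_i,x_i)$, $i\ge1$, therefore satisfy Lemma 5.4. The procedure stops with

$$
|B|\le1+C_1^n\delta^{-(n-2)/2}\big(1+(\delta\Gamma)^{-1/2}\big),
$$

which is at most the right side of (5.3) for a suitable $C_2$. ∎

*Proof of Theorem 1.1.* Theorems 3.3 and 4.2 give $\rho\le\Gamma$ for all $k$, through $P_1$, and $\rho=1$ for $k\ge M$. Propositions 5.2 and 5.3 give the lower bounds.

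For the upper bound in claim 3, put $\delta=C_2^6\Delta$. If $\delta\ge1/2$, then $\rho-1\le\Gamma-1\le6\delta(\Gamma-1)$. If $\delta<1/2$, then (5.3) holds because $n\le3(n-2)$, and Proposition 5.5 with Theorem 3.3 gives the same bound. Take $C=6C_2^6$. ∎

## 6. Applications

### 6.1. Value-at-risk

Consider the problem of minimizing a reserve $u\in\mathbb R$ subject to $\mathbb P(F(\xi)\ge u)\le\alpha$, with $F$ admissible.

Suppose that $p$ has scale $s$ and is bounded away from zero on each half-line $(-\infty,z]$. The definition of scale then gives

$$
\inf\{u:p(u)\le\alpha\}\sim s\sqrt{2\log(1/\alpha)}\qquad(\alpha\downarrow0).
$$

This applies to the true probability and to $Q_k$. The ratio of the reserve computed from (3.1) to the optimal reserve therefore tends to $\sigma_k(F)/\sigma(F)$. By Theorem 3.3, no safe $k$-point formulation has a smaller limit inferior.

For example, when $\kappa=9$, one expansion point can require an asymptotic excess reserve of two thirds.

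### 6.2. Sampling-based methods

The high-dimensional instances also resist randomized methods, such as importance sampling, when their evaluation budget is small.

**Corollary 6.1 (Randomized evaluations).** *Take the mixture and the function $F$ used for the second statement of Proposition 5.2, with $\beta<1$, so that $\sigma(F)\le1$. Let $1/N<\tau<1$ and $0<s'<\Gamma-2(\Gamma-1)(\beta+\tau)$. There are admissible functions $G_1,\dots,G_N$ with $\sigma(G_j)\ge s'$ and the following property. For every randomized algorithm that adaptively inspects germs at no more than $k$ points, there is $j$ such that its output distributions on $F$ and $G_j$ are within total variation distance $k/(\tau N)$.*

*Proof.* Put $s=s_1-\tau(s_1-s_0)$, which exceeds $s'$. Write $\nabla F(x)=\sum_i\lambda_i(x)a_i$, with the weights $\lambda_i(x)$ proportional to $e^{-\langle a_i,x\rangle}$ and summing to one. Whenever $\lambda_j(x)<\tau$, as at $x=0$, we have $\langle\nabla F(x),y_j\rangle>s$.

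Let $G_j$ be given by Lemma 3.2 in direction $y_j$. Then $\sigma(G_j)\ge s'$, and at any point at most $1/\tau$ of the $G_j$ have a germ different from that of $F$. A run on $F$ therefore visits a distinguishing point for at most $k/\tau$ indices. For some $j$, it does so with probability at most $k/(\tau N)$. On all other random seeds, the runs on $F$ and $G_j$ coincide. ∎

Take $N=\min\{M,kn\}$ and $\tau=\sqrt{k/N}$. If $k=o(M)$ and $\log k=o(n)$, then $k$ randomized evaluations cannot reliably distinguish scale at most $1$ from scale at least $(1-o(1))\Gamma$.

## 7. Discussion and conclusions

For admissible concave constraints under Gaussian mixtures, the first-order LDT method is not asymptotically exact in general. It does have the best exponent that any safe one-point formulation can achieve. Higher derivatives cannot safely improve that exponent. Additional points can, and formulation (3.1) uses them optimally.

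Our results concern decay exponents and do not address prefactors, where curvature remains useful. They count the copies of $F$ in a formulation, not the work needed to solve it.

Two quantitative questions remain. We have not determined the exact value of $\rho$ for $1<k<M$. Also, the two-sided bound for general $k$ requires $n\ge3$, since the sum over classes in Lemma 5.4 is not geometric in the plane.
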